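# The Convergence Rate of Variance Minimization TD Learning on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance minimization TD (VMTD) is known to converge when samples are independent, the key matrix is nonsingular, and the offset is learned on a faster time scale. This paper removes these three restrictions and determines the speed of convergence. On a single Markov trajectory, averaged VMTD has squared error $\tilde O(T^{-2/3}+m/T)$ with $m$ features. The bound does not involve the smallest eigenvalue of the key matrix and is uniform over discount factors in $[0,1]$. The proof also covers discounted TD(0), whose best previous eigenvalue-free rate on a trajectory was $\tilde O(T^{-1/2})$. A two-state example shows that the exponent $2/3$ is optimal for nonincreasing step sizes, whereas independent samples give $O(1/T)$.

## 1 Introduction

The theory of linear temporal-difference (TD) learning asks two things of an algorithm: whether it is stable, and how fast it is. We study both for VMTD, introduced by Chen et al. (2024). On-policy, this algorithm coincides with value-based reward centering (Naik et al. 2024). For discount factor $\gamma=1$ it is differential TD (Wan, Naik, and Sutton 2021).

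On stability, Tsitsiklis and Van Roy (1997) proved that on-policy TD converges, and Wang and Zhang (2024) allowed dependent features. Chen et al. (2024, Theorem 2; 2025) proved that VMTD converges under i.i.d. sampling, a nonsingular key matrix, and step sizes $\alpha_t=o(\beta_t)$. Nonsingularity already fails for tabular features. Blaser, Wang, and Zhang (2026) analyzed tabular differential TD, and Mahadevan et al. (2026) treated separated time scales with Markov noise.

On speed, the standard $1/T$ bounds deteriorate with the smallest eigenvalue $\lambda$ of the symmetrized key matrix (Bhandari, Russo, and Singal 2018). Bounds free of $\lambda$ have been limited to $\tilde O(T^{-1/2})$ on a trajectory (Bhandari, Russo, and Singal 2018; Liu and Olshevsky 2021; Lee and Orabona 2026).

The closest result is that of Kobeissi and Berthier (2026). Extending Bach and Moulines (2013), they obtained an eigenvalue-free $O(1/T)$ rate for TD(0) with i.i.d. samples. They also removed the dependence on $1/(1-\gamma)$ by using pairs of independent samples. They left Markov sampling open, noting that it usually costs only a mixing factor.

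For $\gamma$ near one, Sakha, Kamalapurkar, and Meyn (2026) studied the stability and asymptotic covariance of relative TD. For $\gamma=1$, Tian et al. (2026) obtained sample complexity quadratic in the condition number with two trajectories, and quartic with one.

What is the true eigenvalue-free rate on a single trajectory?

**This paper makes three contributions.**

1. It proves the rate $\tilde O(T^{-2/3})$ for unprojected VMTD, uniformly in $\gamma\in[0,1]$, and for discounted TD(0).
2. It proves a matching $\Omega(T^{-2/3})$ lower bound. Markov sampling therefore changes the exponent, even when the chain mixes in one step.
3. It proves almost sure convergence of VMTD for arbitrary features, Markov samples, and every limiting ratio $\beta_t/\alpha_t\in[0,\infty]$.

| Work | Algorithm | Samples | Rate free of $\lambda$ |
|---|---|---|---|
| Chen et al. (2024, 2025) | VMTD | i.i.d. | convergence only |
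| Kobeissi and Berthier (2026) | TD(0), paired variant | i.i.d. | $O(T^{-1})$ |
| Lee and Orabona (2026) | TD(0) | trajectory | $\tilde O(T^{-1/2})$ |
| This paper | VMTD, TD(0) | trajectory | $\tilde O(T^{-2/3})$ and $\Omega(T^{-2/3})$ |

*Table 1: Rates for a fixed number of features. The bound of Lee and Orabona holds with high probability; the other rates hold in expectation.*

## 2 Background

### Markov Decision Process

Fix a finite MDP, a policy, and $\gamma\in[0,1]$, and put $\kappa=1-\gamma$. The induced transition matrix $P$ is irreducible and aperiodic, with stationary distribution $d$. Let $\tau\ge1$ be its mixing time, so that $\max_s\|P^\tau(s,\cdot)-d\|_1\le 1/2$. Taking powers of $P^\tau-\mathbf 1d^\top$ gives
$$\max_s\|P^{j\tau}(s,\cdot)-d\|_1\le 2^{-j}\qquad(j\ge1).\tag{1}$$

A transition $Y$ consists of a state $s$, a reward $r$ and a successor $s'$. Its stationary law is $\nu$. Under *i.i.d. sampling*, $Y_0,Y_1,\dots$ are independent with law $\nu$. Under *trajectory sampling*, $Y_t$ is the transition from $S_t$ to $S_{t+1}$, and $S_0$ is arbitrary.

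Values are approximated by $V_\theta(s)=\theta^\top\phi(s)$. The feature map $\phi$ is any nonconstant map into $\mathbb R^m$, scaled so that $|\phi(s)|\le1$. Write $\phi'=\phi(s')$, $\bar\phi=\mathbb E_\nu\phi$ and $\Sigma=\mathrm{Cov}_\nu(\phi,\phi)$.

### The Key Matrix

Let
$$A=\mathrm{Cov}_\nu(\phi,\phi-\gamma\phi'),\qquad b=\mathrm{Cov}_\nu(\phi,r),\qquad A_{\rm s}=(A+A^\top)/2 .$$
For $f=(\phi-\bar\phi)^\top\theta$ and $f'=(\phi'-\bar\phi)^\top\theta$, stationarity gives
$$\theta^\top A\theta=\kappa\,\mathbb E_\nu f^2+\tfrac\gamma2\mathbb E_\nu(f-f')^2,\qquad \mathbb E_\nu(f-\gamma f')^2\le2\,\theta^\top A\theta.\tag{2}$$
The first formula is the centered form of an identity of Ollivier (2018) and Liu and Olshevsky (2021).

Let $K$ be the least number $\ge1$ with $\Sigma\preceq KA_{\rm s}$. Then
$$K\le\min\{1/(1-\gamma),\,18\tau^2\}.\tag{3}$$
The first bound is immediate from (2). For the second, $P^{3\tau}-\mathbf 1d^\top$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(d)$. By Riesz–Thorin, its norm on $L^2(d)$ is at most $1/2$. In the stationary chain, therefore,
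$$\mathbb E f^2\le\mathbb E\big(f(S_0)-f(S_{3\tau})\big)^2\le9\tau^2\,\mathbb E_\nu(f-f')^2,$$
and (2) applies.

The matrix $A$ vanishes on $\ker\Sigma$ and maps into $\operatorname{range}\Sigma$. By (3) it is positive definite on that range, which contains $b$. Thus $A\theta=b$ is always solvable.

Let $\lambda\le2$ be the smallest nonzero eigenvalue of $A_{\rm s}$, and define the effective dimension
$$D=1+\operatorname{tr}(A_{\rm s}^+\Sigma).$$
Since $\operatorname{tr}\Sigma\le1$, we have $D\le1+\min\{Km,1/\lambda\}$ and $K\le2/\lambda$.

## 3 Variance Minimization TD Learning

Write $\delta(\theta)=r+\gamma\theta^\top\phi'-\theta^\top\phi$, and let $\delta_t$ be its value at $\theta_t$ and $Y_t$. From a deterministic starting point, VMTD performs
$$\theta_{t+1}=\theta_t+\alpha_t(\delta_t-\omega_t)\phi_t,\qquad \omega_{t+1}=\omega_t+\beta_t(\delta_t-\omega_t).\tag{4}$$
All step sizes are deterministic. TD(0) is the case $\beta_t=0$, $\omega_0=0$.

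A *fixed point* is a pair with $A\theta^*=b$ and $\omega^*=\mathbb E_\nu\delta(\theta^*)$. Its residual $\epsilon=\delta(\theta^*)-\omega^*$ satisfies $\mathbb E_\nu\epsilon=0$ and $\mathbb E_\nu[\phi\epsilon]=0$. We measure error by
$$\mathcal E(\theta,\omega)=(\theta-\theta^*)^\top A(\theta-\theta^*)+\big(\omega-\mathbb E_\nu\delta(\theta)\big)^2 .$$
Neither $\epsilon$ nor $\mathcal E$ depends on which fixed point is chosen. Let $\sigma=\max|\epsilon|$, and let $R$ be the Euclidean distance from $(\theta_0,\omega_0)$ to the set of fixed points.

## 4 Theoretical Analysis

We state the upper bound, then the lower bound, then almost sure convergence.

**Theorem 1** (Convergence rate of VMTD). *There are absolute constants $c,C>0$ with the following property. Run (4) with constant step sizes $0<\alpha\le\beta$. Let $\bar{\mathcal E}_T$ be the error of the average of the iterates $T,\dots,2T-1$, and put $\ell=\tau\lceil2\log_2(2T)\rceil$.*

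*(a) Under trajectory sampling, if $T\ge\ell$ and $\beta\le c/(K\ell)$, then*
$$\mathbb E\bar{\mathcal E}_T\le C\left[\frac{R^2}{\alpha T}e^{-c\alpha\lambda T}+\ell\sigma^2\min\Big\{\frac DT,\beta\Big\}+K\ell^2\sigma^2\beta^2\right].\tag{5}$$

*(b) Under i.i.d. sampling, if $\beta\le c/K$, then*
$$\mathbb E\bar{\mathcal E}_T\le C\left[\frac{R^2}{\alpha T}e^{-c\alpha\lambda T}+\frac{D\sigma^2}T\right].$$

*(c) If $3\ell$ transitions of a trajectory are discarded before each update, then (b) holds without the exponential factor.*

*Outline.* The proof first constructs an inner product on $(\theta,\omega)$ in which the mean drift controls both the TD error and the update direction, for every $\gamma\in[0,1]$. The error is then split into a process with additive noise and a remainder. Averaging reduces the first part to order $D/T$. The main step is an energy inequality that bounds the remainder by order $\beta^2$ without using any contraction. Appendix A.1 gives the complete proof.

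**Corollary 1** (Eigenvalue-free rate). *Under trajectory sampling with $T\ge\ell$, take $\alpha=\beta=c\min\{(K\ell)^{-1},(K\ell^2T)^{-1/3}\}$. Then*
$$\mathbb E\bar{\mathcal E}_T\le C(R^2+\sigma^2)\left[\frac{(K\ell^2)^{1/3}}{T^{2/3}}+\frac{Km\ell}{T}\right].\tag{6}$$
*For $\gamma<1$, the same holds for TD(0) with $K=1/(1-\gamma)$. In that case $\theta^*$, $R$ and $\sigma$ refer to the TD fixed point. The error is $(\theta-\theta^*)^\top A_0(\theta-\theta^*)$, where $A_0=\mathbb E_\nu[\phi(\phi-\gamma\phi')^\top]$.*

*Proof.* Substitute the step size into (5) and use $D\le1+Km$. TD(0) is treated at the end of Appendix A.1. ∎

The proofs allow $K$ and $\tau$ to be replaced by upper bounds. By (3), the VMTD step size can thus be chosen from $T$ and a bound on $\tau$ alone.

**Corollary 2** (Dimension-free rate). *Under trajectory sampling, take $\alpha=\beta=\log T/(c\lambda T)$ with $T\geq 3$ and $T\ge C\ell\lambda^{-2}\log T$. The averaged parameter $\bar\theta$ satisfies*
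$$\mathbb E\operatorname{dist}\big(\bar\theta,\{\theta:A\theta=b\}\big)^2\le C\left[\frac{R^2}T+\frac{\ell\sigma^2\log T}{\lambda^2T}\right].$$

*Proof.* The step size is admissible because $K\le2/\lambda$. The squared distance is at most $\bar{\mathcal E}_T/\lambda$, and $K\ell^2\beta^2\le c\ell\beta$. Now apply (5). ∎

At $\gamma=1$, this is quadratic dependence on the condition number from one trajectory. Tian et al. (2026) use the smallest eigenvalue of $A_{\rm s}+\bar\phi\bar\phi^\top$ and bound the last iterate. When the features span the constants, as tabular features do, their eigenvalue is at most $\lambda$ by interlacing. For other features the two algorithms generally have different fixed points.

Markov noise is known to create a bias proportional to the step size (Nagaraj et al. 2020; Huo, Chen, and Xie 2023). The next theorem shows that decreasing the step size cannot remove both this bias and the initial error faster than (6).

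**Theorem 2** (Optimality of the exponent). *Let $\gamma\in[0,1]$, $\eta\in(0,1]$ and $n\ge1$. There is a two-state problem with $m=2$, $\tau=K=\sigma=1$, and $R=1$ at zero initialization, with the following property. Suppose that $\alpha_t,\beta_t\in[0,1/4]$, that $\alpha_t$ is nonincreasing, and that*
$$\beta_t+(1-\gamma)\alpha_t/2\ge\eta\,\alpha_t .$$
*Then, under trajectory sampling, every convex combination $\hat\theta$ of $\theta_0,\dots,\theta_n$ with deterministic weights satisfies*
$$\mathbb E\,(\hat\theta-\theta^*)^\top A(\hat\theta-\theta^*)\ge\tfrac18(\eta/n)^{2/3}.$$

The condition holds with $\eta=1$ whenever $\beta_t\ge\alpha_t$. For $\gamma<1$ it holds with $\eta=(1-\gamma)/2$ for any $\beta_t$. Since $A_0=A+\kappa\bar\phi\bar\phi^\top$, the lower bound also applies to TD(0).

*Outline.* On the chain with all transition probabilities $1/2$, the mean error obeys a closed two-dimensional recursion. The problem is arranged so that the initial error and the bias have the same sign. Appendix A.2 gives the complete proof.

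Monotonicity cannot be dropped. Theorem 1(c) corresponds to step sizes that are usually zero, and it gives $\tilde O(1/n)$ after $n$ transitions.

**Theorem 3** (Convergence of VMTD). *Let $\alpha_t,\beta_t>0$ satisfy*
$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad\beta_t/\alpha_t\to\eta\in[0,\infty].$$
*Sampling may be i.i.d. or along a trajectory. In the second case, assume that both step-size sequences have bounded variation, as monotone ones do. Then $\mathcal E(\theta_t,\omega_t)\to0$ almost surely. In particular, $\theta_t\to A^{-1}b$ if $A$ is nonsingular.*

*For any $A$, if also $\beta_t/\alpha_t$ is eventually monotone and $(\gamma,\eta)\ne(1,0)$, then $(\theta_t,\omega_t)$ converges almost surely to a fixed point.*

The VMTD theorem of Chen et al. (2024) is the case of i.i.d. samples, nonsingular $A$, $\gamma<1$ and $\eta=\infty$.

*Outline.* Each value of $\eta$ admits a quadratic Lyapunov function modulo the set of fixed points. A Poisson-equation correction turns it into an almost supermartingale. Appendix A.3 gives the complete proof.

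### On the Fixed-point Solutions

The error $\mathcal E$ controls the value function up to a constant, since $\operatorname{Var}_d(V_\theta-V_{\theta^*})\le K\mathcal E$. It also controls the objective VPBE of Chen et al. (2024). That objective is the squared norm of the projection of $f-\gamma f'$ onto the features, with $f$ formed from $\theta-\theta^*$. By (2), $\mathrm{VPBE}(\theta)\le2\mathcal E$.

The quantities $R$ and $\sigma$ hide no factor $1/(1-\gamma)$. Indeed,
$$\theta^{*\top}\Sigma\theta^*\le K\theta^{*\top}b\le K\max|r|\,(\theta^{*\top}\Sigma\theta^*)^{1/2}.$$
By (3), the solution in $\operatorname{range}\Sigma$ is therefore bounded uniformly in $\gamma$.

We treat only on-policy learning because the two off-policy updates of Chen et al. (2024), as printed, can have unstable mean dynamics. In their off-policy two-state example, swapping the features to $(2,1)^\top$ makes the VMETD key matrix $-0.2$. With the original features, the slow matrix of the VMTDC update is $\mathbf A_{\rm off}^\top\mathbf C^{-1}\mathbf A_{\rm VMTD}=-0.02$ in their notation. We claim no priority for these observations.

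## 5 Conclusion and Future Work

VMTD converges without independent samples, a nonsingular key matrix, or separated time scales. With nonincreasing steps on a trajectory, its eigenvalue-free rate is $T^{-2/3}$ up to logarithms, and so is that of TD(0). Open directions include (1) high-probability bounds with step sizes independent of $T$, (2) the optimal dependence on $\tau$ and $K$, and (3) rates for stable off-policy variants.

## A Relevant Proofs

### A.1 Proof of Theorem 1

We prove the bounds for a general recursion and then show that VMTD is an instance of it. Several tools are borrowed:

- The splitting into additive noise and a remainder follows Aguech, Moulines, and Priouret (2000).
- Conditioning one mixing time into the past follows Bhandari, Russo, and Singal (2018) and Srikant and Ying (2019).
- Part (b) adapts the approach of Bach and Moulines (2013). Its TD(0) counterpart is due to Kobeissi and Berthier (2026).
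- Discarding data, as in part (c), is a standard device (Nagaraj et al. 2020).

#### A general recursion

In a Euclidean space, consider
$$x_{t+1}=x_t+\psi_t(\epsilon_t-\xi_t^\top x_t),\tag{7}$$
where $\psi_t,\xi_t,\epsilon_t$ are fixed functions of $Y_t$. Put $M_t=\psi_t\xi_t^\top$, $M=\mathbb E_\nu[\psi\xi^\top]$ and $H(x)=x^\top Mx$. For some $h,\rho>0$ and $k\ge1$, assume
$$\|\psi\|^2\le h,\qquad\|\xi\|^2\le h,\qquad|\epsilon|\le\sigma,\qquad\mathbb E_\nu[\psi\epsilon]=0,\tag{H1}$$
$$\mathbb E_\nu(\xi^\top x)^2\le4H(x),\qquad\mathbb E_\nu(\psi^\top x)^2\le kH(x),\qquad H(x)\ge\rho\|x\|^2.\tag{H2}$$
Define $H^*(v)=\sup_{x\ne0}(v^\top x)^2/H(x)$ and $\mathcal D=1+\mathbb E_\nu H^*(\psi)$. Let $N=2T$. A bar over a process denotes its average over $T\le t<N$.

**Proposition.** *The three statements of Theorem 1 hold for $\mathbb EH(\bar x)$, with $(R^2/\alpha,\ \alpha\lambda,\ \beta,\ K,\ D)$ replaced by $(\|x_0\|^2,\ \rho,\ h,\ k,\ \mathcal D)$.*

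Thus we assume $hk\ell\le c_0$ in part (a), and $hk\le c_0$ in parts (b) and (c). Here $c_0\le1/16$ is a small absolute constant. The symbol $\lesssim$ hides absolute constants that do not depend on $c_0$.

Cauchy–Schwarz gives
$$H(x)\le h\|x\|^2,\qquad\|Mx\|^2\le\mathbb E_\nu\|\psi\xi^\top x\|^2\le4hH(x),\qquad\|M^\top x\|^2\le khH(x).\tag{8}$$
Expanding the squares then yields
$$\max\big\{\|(I-M)x\|^2,\ \|(I-M^\top)x\|^2,\ \mathbb E_\nu\|(I-\psi\xi^\top)x\|^2\big\}\le\|x\|^2-H(x).\tag{9}$$

Let $\Gamma_n=\sum_{j<n}(I-M)^j$, and for $0\le s<N$ put
$$G_s=\frac1T\big(\Gamma_{N-1-s}-\Gamma_{\max(T-1-s,\,0)}\big).$$
If $y_0=0$ and $y_{t+1}=(I-M)y_t+v_t$, then $\bar y=\sum_{s<N}G_sv_s$. By (9), $\|G_s\|\le1$.

**Lemma 1** (Averaging). *For every $v$, $\sum_{s<N}H(G_sv)\le24H^*(v)/T$.*

*Proof.* Put $y_n=\Gamma_nv$, so that $y_0=0$ and $y_{n+1}=y_n+v-My_n$. We have $2v^\top y_n\le\frac12H(y_n)+2H^*(v)$. By (8), $\|v\|^2\le hH^*(v)$. Hence
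$$\begin{aligned}\|y_{n+1}\|^2-\|y_n\|^2&\le-\tfrac32H(y_n)+2H^*(v)+2hH^*(v)+8hH(y_n)\\&\le-H(y_n)+3H^*(v).\end{aligned}$$
Summing gives $\sum_{n<N}H(\Gamma_nv)\le3NH^*(v)$. Now use $H(x-y)\le2H(x)+2H(y)$. ∎

#### Part (a): trajectory sampling

Let $\mathcal F_t$ be generated by $S_0,Y_0,\dots,Y_{t-1}$. Let $t\ge\ell$, and let $g$ be an $\mathcal F_{t-\ell}$-measurable random function of a transition. By (1),
$$\big|\mathbb E[g(Y_t)\mid\mathcal F_{t-\ell}]-\mathbb E_\nu g\big|\le N^{-2}\max|g|.\tag{10}$$

Define $J_t=0$ for $t\le\ell$, and
$$J_{t+1}=(I-M)J_t+\psi_t\epsilon_t\qquad(t\ge\ell).$$
A hat denotes a delay of $\ell$ steps, so $\hat J_t=J_{t-\ell}$.

**Lemma 2** (Additive noise). *For $\ell\le t\le N$,*
$$\|J_t\|^2\le N^2h\sigma^2,\qquad\mathbb E\|J_t-\hat J_t\|^2\lesssim\ell^2h\sigma^2,\qquad\mathbb E\|(M-M_t)J_t\|^2\lesssim\ell h^2\sigma^2.$$
*Moreover, $\mathbb EH(\bar J)\lesssim\ell\sigma^2\min\{\mathcal D/T,h\}+h^2\sigma^2$.*

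*Proof.* Let $F_s$ be deterministic matrices of norm at most one, and put $g_s=F_s\psi_s\epsilon_s$. Expand $H(\sum_{s=\ell}^{N-1}g_s)$ using the symmetric bilinear form of $H$. There are at most $N^2$ terms, each bounded by $h^2\sigma^2$.

By (10) and (H1), a term with $|s-t|>\ell$ has expectation at most $N^{-2}h^2\sigma^2$. A term with $|s-t|\le\ell$ is at most $\frac12(H(g_s)+H(g_t))$, and (10) applies to each summand. Therefore
$$\mathbb EH\Big(\sum_{s=\ell}^{N-1}g_s\Big)\le(2\ell+1)\sigma^2\sum_s\mathbb E_\nu H(F_s\psi)+h^2\sigma^2.\tag{11}$$

By (9), $\sum_{j\ge0}H((I-M)^j\psi)\le h$. Thus (11) gives
$$\mathbb EH(J_t)\lesssim\ell h\sigma^2\qquad(t\le N).$$
By convexity the same bound holds for $\bar J$. Taking $F_s=G_s$ in (11) and using Lemma 1 gives the other bound on $\bar J$.

The bound on $\|J_t\|$ holds because $\|I-M\|\le1$. Next,
$$\mathbb E\|J_{t+1}-J_t\|^2\le2h\sigma^2+8h\,\mathbb EH(J_t)\lesssim h\sigma^2,$$
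which gives the bound on $J_t-\hat J_t$. Finally, (10) and (H2) give
$$\mathbb E(\xi_t^\top J_t)^2\le8\,\mathbb EH(\hat J_t)+2h^2\sigma^2+2h\,\mathbb E\|J_t-\hat J_t\|^2\lesssim\ell h\sigma^2.$$
The remaining claim follows from $\|(M-M_t)J_t\|^2\le8hH(J_t)+2h(\xi_t^\top J_t)^2$. ∎

The next lemma is the main estimate. It does not use $\rho$.

**Lemma 3** (Energy inequality). *Let $U_t=x_t-J_t$ and*
$$B=\|x_0\|^2+\ell^2h\sigma^2+Nk\ell^2h^2\sigma^2 .$$
*From any starting state,*
$$\max_{t\le N}\mathbb E\|U_t\|^2+\sum_{t<N}\mathbb EH(U_t)\lesssim B.$$

*Proof.* Put $\Delta_t=U_{t+1}-U_t$ and $W=\max_{t\le N}\mathbb E\|U_t\|^2$, which is finite. Fix $n$ with $\ell\le n\le N$, and set
$$\mathsf H=\sum_{t=\ell}^{n-1}\mathbb EH(\hat U_t),\qquad\mathsf Q=\ell\sum_{t<n}\mathbb E\|\Delta_t\|^2 .$$
Each difference $U_t-\hat U_t$ is a sum of $\ell$ increments, and each increment occurs in at most $\ell$ of these sums. Hence
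$$\sum_{t=\ell}^{n-1}\mathbb E\|U_t-\hat U_t\|^2\le\ell\,\mathsf Q.\tag{12}$$

*Initial steps.* For $t\le\ell$ we have $U_t=x_t$. Also $\|x_{t+1}-x_t\|\le h\|x_t\|+\sqrt h\,\sigma$ and $h\ell\le1$. Thus $\|U_t\|^2\lesssim B$ for $t\le\ell$, and $\|\Delta_t\|^2\lesssim B/\ell^2$ for $t<\ell$.

*Increments.* For $t\ge\ell$,
$$\Delta_t=-M_t\hat U_t-M_t(U_t-\hat U_t)+(M-M_t)J_t .$$
By (8), (10) and Lemma 2,
$$\mathbb E\|\Delta_t\|^2\lesssim h\,\mathbb EH(\hat U_t)+h^2N^{-2}W+h^2\,\mathbb E\|U_t-\hat U_t\|^2+\ell h^2\sigma^2.$$
Multiply by $\ell$, sum over $t$, and use (12). This gives $\mathsf Q\lesssim B+h\ell\,\mathsf H+hW+h^2\ell^2\mathsf Q$. For small $c_0$ the last term can be absorbed, so
$$\mathsf Q\lesssim B+h\ell\,\mathsf H+hW.\tag{13}$$

*Drift.* For $t\ge\ell$, write
$$\begin{aligned}\hat U_t^\top\Delta_t={}&-\hat U_t^\top M_t\hat U_t+\hat U_t^\top(M-M_t)\hat J_t\\&-(\psi_t^\top\hat U_t)\,\xi_t^\top\big(U_t-\hat U_t+J_t-\hat J_t\big)+\hat U_t^\top M(J_t-\hat J_t).\end{aligned}$$
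We bound the four terms in order.

1. By (10), the first has expectation at most $-\mathbb EH(\hat U_t)+hN^{-2}W$.
2. By (10), the second has expectation at most $hN^{-2}\,\mathbb E[\|\hat U_t\|\|\hat J_t\|]\le hN^{-2}W+h^2\sigma^2$.
3. The third is at most $\frac1{4k}(\psi_t^\top\hat U_t)^2+2kh\big(\|U_t-\hat U_t\|^2+\|J_t-\hat J_t\|^2\big)$. By (10) and (H2), $\mathbb E(\psi_t^\top\hat U_t)^2\le k\,\mathbb EH(\hat U_t)+hN^{-2}W$.
4. By (8), the fourth is at most $\frac14H(\hat U_t)+kh\|J_t-\hat J_t\|^2$.

Together with Lemma 2, these give
$$\mathbb E[\hat U_t^\top\Delta_t]\le-\tfrac12\mathbb EH(\hat U_t)+C\big(hN^{-2}W+kh\,\mathbb E\|U_t-\hat U_t\|^2+k\ell^2h^2\sigma^2\big).\tag{14}$$

*Summation.* Take expectations in
$$\|U_{t+1}\|^2-\|U_t\|^2=2\hat U_t^\top\Delta_t+2(U_t-\hat U_t)^\top\Delta_t+\|\Delta_t\|^2$$
and sum over $\ell\le t<n$. By Cauchy–Schwarz and (12), the last two terms contribute at most $3\mathsf Q$. Using (14), (12) and then (13),
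$$\mathbb E\|U_n\|^2+\mathsf H\lesssim B+hW+(1+kh\ell)\mathsf Q\lesssim B+hW+h\ell\,\mathsf H .$$
For small $c_0$, absorb $h\ell\,\mathsf H$. Then maximize over $n$ and absorb $hW$. This gives $W\lesssim B$, and then $\mathsf H\lesssim B$ for $n=N$. The terms with $N-\ell\le t<N$ add at most $\ell hW\le W$. ∎

To finish part (a), use linearity to write $x_t=x_t^{\rm in}+x_t^{\rm no}$. The first process solves (7) with $\epsilon=0$ from $x_0$. The second solves (7) from $0$.

Lemmas 2 and 3 and convexity give
$$\mathbb EH(\bar x^{\rm no})\lesssim\ell\sigma^2\min\{\mathcal D/T,h\}+\ell^2h\sigma^2/T+k\ell^2h^2\sigma^2 .$$
The first term dominates the second, because $h\ell\le1\le\mathcal D$ and $\ell\le T$.

For $x^{\rm in}$, apply Lemma 3 with $\sigma=0$, conditionally on $\mathcal F_s$. There is an absolute constant $C_1$ such that, for $s\le n\le N$,
$$\mathbb E\|x_n^{\rm in}\|^2+\sum_{t=s}^{N-1}\mathbb EH(x_t^{\rm in})\le C_1\mathbb E\|x_s^{\rm in}\|^2.\tag{15}$$
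Using (15) twice,
$$(n-s)\rho\,\mathbb E\|x_n^{\rm in}\|^2\le C_1\rho\sum_{t=s}^{n-1}\mathbb E\|x_t^{\rm in}\|^2\le C_1^2\,\mathbb E\|x_s^{\rm in}\|^2 .$$
The second moment therefore halves every $\lceil2C_1^2/\rho\rceil$ steps. Since $\rho\le h\le1$, this and (15) give $\mathbb E\|x_T^{\rm in}\|^2\lesssim e^{-c\rho T}\|x_0\|^2$. Applying (15) with $s=T$,
$$\mathbb EH(\bar x^{\rm in})\lesssim\|x_0\|^2e^{-c\rho T}/T.\tag{16}$$
This proves part (a) of the Proposition.

#### Part (b): i.i.d. sampling

By (9), $\mathbb E\|x_{t+1}^{\rm in}\|^2\le\mathbb E\|x_t^{\rm in}\|^2-\mathbb EH(x_t^{\rm in})$, which gives (16). It remains to treat $x_0=0$.

Write $x_{t+1}=(I-M)x_t+\zeta_t$, where $\zeta_t=\psi_t(\epsilon_t-\xi_t^\top x_t)+Mx_t$ is a martingale difference. We claim that $\mathbb E[x_tx_t^\top]\preceq(\sigma^2/h)I$. If this holds at time $t$, independence gives
$$\mathbb E[\zeta_t\zeta_t^\top]\preceq\mathbb E_\nu\big[\psi\psi^\top\big(2\sigma^2+2\xi^\top\mathbb E[x_tx_t^\top]\xi\big)\big]\preceq4\sigma^2\,\mathbb E_\nu[\psi\psi^\top].$$
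Then for every $v$, by (9), (H2) and $4kh\le1$,
$$\mathbb E(v^\top x_{t+1})^2\le\frac{\sigma^2}h\big(\|v\|^2-H(v)\big)+4k\sigma^2H(v)\le\frac{\sigma^2}h\|v\|^2 .$$
The claim follows by induction. Orthogonality of the $\zeta_s$ and Lemma 1 now give
$$\mathbb EH(\bar x)=\sum_s\mathbb EH(G_s\zeta_s)\le96\,\sigma^2\mathcal D/T.$$

#### Part (c): discarded transitions

By (1), the conditional law of each retained transition, given the earlier ones, is within $N^{-6}$ of $\nu$. Successive maximal couplings give an i.i.d. sequence $Y_t'$ such that, given the joint past, $Y_t'$ has law $\nu$ and differs from $Y_t$ with probability at most $N^{-6}$.

Let $x_t'$ be the iterates driven by $Y'_t$. By (9), $\|x_t'\|_{L^2}\le\|x_0\|+N\sigma$. Also,
$$x_{t+1}-x_{t+1}'=(I-M_t')(x_t-x_t')+\big[(M_t'-M_t)x_t+\psi_t\epsilon_t-\psi_t'\epsilon_t'\big].$$
The bracket vanishes when $Y_t=Y_t'$. So $e_t=\|x_t-x_t'\|_{L^2}$ satisfies $e_0=0$ and
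$$e_{t+1}\le e_t+2N^{-3}\big(e_t+\|x_0\|+(N+1)\sigma\big).$$
Hence $e_t\lesssim(\|x_0\|+\sigma)/N$ for $t\le N$, and part (b) implies part (c). The Proposition is proved. ∎

#### VMTD is an instance of the recursion

Let $x=(\theta,\omega)$ now denote the deviation from the fixed point nearest to the starting point. Put $a=\bar\phi^\top\theta$ and $z=\kappa a+\omega$, so that $\mathcal E=\theta^\top A\theta+z^2$. Define
$$\|x\|^2=\frac{|\theta|^2}\alpha+\frac{\kappa a^2-2az+3z^2}\beta .$$
Since $|a|\le|\theta|$ and $\alpha\le\beta$,
$$\frac{|\theta|^2}{2\alpha}+\frac{z^2}\beta\le\|x\|^2\le\frac{3|\theta|^2+4z^2}\alpha.\tag{17}$$
This is therefore a Euclidean norm, and $\|x_0\|^2\le11R^2/\alpha$.

In its inner product, (4) has the form (7), with $\psi=(\alpha\phi,\beta)$ and with $\xi$ defined by
$$\langle\xi,x\rangle=(\phi-\gamma\phi')^\top\theta+\omega=f-\gamma f'+z.$$
The vector $\psi$ has $a$-coordinate $\alpha\bar\phi^\top\phi$ and $z$-coordinate $\beta+\kappa\alpha\bar\phi^\top\phi$. Substituting these gives
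$$\langle\psi,x\rangle=f+wz,\qquad w=3+(3\kappa-1)\frac\alpha\beta\,\bar\phi^\top\phi.\tag{18}$$
The cross term $-2az$ in the norm has replaced $\phi^\top\theta$ by its centered version $f$. This cancellation is what makes the bounds uniform in $\gamma$.

We have $|w|\le5$, $\mathbb E_\nu w\ge2$ and $\operatorname{Var}_\nu w\le4|\bar\phi|^2(1-|\bar\phi|^2)\le1$. By (2),
$$\begin{aligned}H(x)&=\theta^\top A\theta+z^2\,\mathbb E_\nu w+z\operatorname{Cov}_\nu(w,f-\gamma f')\\&\ge\theta^\top A\theta+2z^2-|z|\sqrt{2\theta^\top A\theta}\ \ge\ \tfrac12\theta^\top A\theta+z^2.\end{aligned}\tag{19}$$
Consequently $\mathcal E\le2H(x)$, and
$$\mathbb E_\nu\langle\xi,x\rangle^2\le2\theta^\top A\theta+z^2\le4H(x),\qquad\mathbb E_\nu\langle\psi,x\rangle^2\le2K\theta^\top A\theta+50z^2\le50K\,H(x).$$

Taking $x=\psi$ in (18) gives $\|\psi\|^2\le2\alpha+10\beta\le12\beta$. From $|\langle\xi,x\rangle|\le2|\theta|+|z|$ and (17), we get $\|\xi\|^2\le9\beta$. The fixed-point equations give $\mathbb E_\nu[\psi\epsilon]=0$.

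Let $\mathcal N=\{x:\theta\in\ker\Sigma,\ z=0\}$. Both $\psi$ and $\xi$ are orthogonal to $\mathcal N$. We may therefore project the recursion onto $\mathcal N^\perp$ without changing $H$.

For $x\in\mathcal N^\perp$, the norm $\|x\|$ is at most that of the point of $x+\mathcal N$ whose first component lies in $\operatorname{range}\Sigma$. By (17), (19) and $\lambda\le2$, it follows that $\|x\|^2\le8H(x)/(\alpha\lambda)$.

Finally, (18), (19) and Cauchy–Schwarz give
$$H^*(\psi)\le2(\phi-\bar\phi)^\top A_{\rm s}^+(\phi-\bar\phi)+25.$$
The Proposition thus applies with $h=12\beta$, $k=50K$, $\rho=\alpha\lambda/8$ and $\mathcal D\le26D$. This proves Theorem 1. ∎

For TD(0), work on the span of the features with $\|\theta\|^2=|\theta|^2/\alpha$, $\psi=\alpha\phi$ and $\xi=\alpha(\phi-\gamma\phi')$. Then $H(\theta)=\theta^\top A_0\theta$. Formula (2) holds for $A_0$ with the uncentered function $f=\phi^\top\theta$. The Proposition therefore applies with $h=4\alpha$, $k=1/(1-\gamma)$ and $\mathcal D\le1+km$. This completes Corollary 1.

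### A.2 Proof of Theorem 2

Take states $\pm1$ with all transition probabilities $1/2$. Put
$$u=\tfrac12(\eta/n)^{1/3},\qquad\phi(s)=(us,\ 1/\sqrt2)^\top,\qquad r=u(s-\gamma s')+s'.$$
Then $A=\Sigma=\operatorname{diag}(u^2,0)$. The pair $\theta^*=(1,0)^\top$, $\omega^*=0$ is a fixed point, with residual $\epsilon=s'$. Thus $\tau=K=\sigma=R=1$.

Define
$$v_t=u(1-\theta_{t,1}),\qquad\Omega_t=\omega_t+\kappa\theta_{t,2}/\sqrt2,\qquad\beta_t'=\beta_t+\kappa\alpha_t/2 .$$
With $e_t=\delta_t-\omega_t$, the updates (4) become
$$e_t=S_{t+1}+v_t(S_t-\gamma S_{t+1})-\Omega_t,\qquad v_{t+1}=v_t-\alpha_tu^2S_te_t,\qquad\Omega_{t+1}=\Omega_t+\beta_t'e_t .$$
The sign $S_{t+1}$ is uniform and independent of the past. Hence $a_t=\mathbb Ev_t$ and $g_t=\mathbb E[\Omega_tS_t]$ satisfy exactly
$$a_{t+1}=(1-\alpha_tu^2)a_t+\alpha_tu^2g_t,\qquad g_{t+1}=\beta_t'(1-\gamma a_t),\qquad a_0=u,\quad g_0=0 .$$

Since $u\le1/2$ and $\beta_t'\le3/8$, induction shows that $a_t,g_t\in[0,1/2]$. For $t\ge1$, monotonicity of $\alpha_t$ then gives
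$$g_t\ge\beta_{t-1}'/2\ge\eta\alpha_t/2.$$
Put $\underline a_t=\min\{a_t,u\}$. For $t\ge1$,
$$a_{t+1}\ge\underline a_t+u^2\Big(\frac{\eta\alpha_t^2}2-\alpha_tu\Big)\ge\underline a_t-\frac{u^4}{2\eta}=\underline a_t-\frac u{16n}.$$
Also $a_1\ge15u/16$. Therefore $a_t\ge7u/8$ for all $t\le n$, and the same holds for any convex combination of these numbers. By Jensen's inequality,
$$\mathbb E\,u^2(\hat\theta_1-1)^2\ge(7u/8)^2\ge\tfrac18(\eta/n)^{2/3}.\qquad∎$$

### A.3 Proof of Theorem 3

Constants in this proof may depend on the problem and on the step sizes. Use the deviation $x=(\theta,\omega)$, the coordinate $z$ and the subspace $\mathcal N$ from Appendix A.1. Let $\Pi$ be the Euclidean projection onto $\operatorname{range}\Sigma$, and put $y=\Pi\theta$.

Adding an element of $\mathcal N$ does not change $\delta_t-\omega_t$. So (4) defines a recursion on the quotient $\mathbb R^{m+1}/\mathcal N$, which has coordinates $(y,z)$. Its stationary mean increment is $-(\alpha_tB_1+\beta_tB_2)x$, where
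$$B_1x=(A\theta+\bar\phi z,\ 0),\qquad B_2x=(0,\ z).$$

**Step 1: a Lyapunov function.** We construct an inner product on the quotient, with squared norm $L$, such that for all large $t$,
$$\langle x,(\alpha_tB_1+\beta_tB_2)x\rangle\ge c\min\{\alpha_t,\beta_t\}\,L(x).\tag{20}$$

*Case $\eta=\infty$.* Take $L=|y|^2+z^2$. The left side of (20) is at least $\alpha_t(\lambda|y|^2-C|y||z|)+\beta_tz^2$. Young's inequality gives (20).

*Case $0<\eta<\infty$.* By continuity, it suffices to make $\langle x,(B_1+\eta B_2)x\rangle$ positive definite.

If $\gamma=1$, take $L=|y|^2+\Lambda z^2$. The form is at least $\lambda|y|^2-|y||z|+\eta\Lambda z^2$, which is positive definite for large $\Lambda$.

If $\gamma<1$, take the quotient of the squared norm $\eta\kappa|\theta|^2+\omega^2$. On representatives orthogonal to $\mathcal N$, the form equals $\eta(\kappa\,\theta^\top A\theta+z^2)$, which is positive definite. This case amounts to the known view of the offset as a constant feature with its own step size; compare Kobeissi and Berthier (2026).

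*Case $\eta=0$.* Let $\mathcal V=\operatorname{range}\Sigma+\operatorname{span}(\kappa\bar\phi)$. The matrix $A_0=A+\kappa\bar\phi\bar\phi^\top$ maps into $\mathcal V$, vanishes on $\mathcal V^\perp$, and is positive definite on $\mathcal V$. Choose $g\in\mathcal V$ with $A_0g=\Pi_{\mathcal V}\bar\phi$, and put
$$u=\Pi_{\mathcal V}\theta+g\omega,\qquad\chi=1-\kappa\bar\phi^\top g,\qquad v=\chi\omega .$$
Since $\bar\phi^\top g=g^\top A_0g\ge\kappa(\bar\phi^\top g)^2$, we have $\chi\ge0$. Moreover,
$$\Pi_{\mathcal V}(A\theta+\bar\phi z)=A_0u,\qquad z=\kappa\bar\phi^\top u+v.$$
Thus $L=|u|^2+v^2$ vanishes exactly on $\mathcal N$. The left side of (20) equals
$$\alpha_tu^\top A_0u+\beta_t(g^\top u+\chi v)z\ \ge\ c\,\alpha_t|u|^2+\beta_t\big(\chi v^2-C|u|^2-C|u||v|\big).$$
Recall that $\beta_t/\alpha_t\to0$. If $\chi>0$, Young's inequality gives (20). If $\chi=0$, then $v=0$ identically and (20) again follows.

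**Step 2: the noise.** Expanding the square,
$$L(x_{t+1})\le L(x_t)+\alpha_tq_1(x_t,Y_t)+\beta_tq_2(x_t,Y_t)+C(\alpha_t^2+\beta_t^2)(1+L(x_t)).$$
Here each $q_i$ is a polynomial of degree at most two in $x$, and $\mathbb E_\nu q_i(x,\cdot)=-2\langle x,B_ix\rangle$.

Under i.i.d. sampling put $\tilde q_i=0$. Under trajectory sampling, use the standard solution of the Poisson equation,
$$\tilde q_i(x,s)=\sum_{j\ge0}\big(\mathbb E[q_i(x,Y_j)\mid S_0=s]-\mathbb E_\nu q_i(x,\cdot)\big).$$
By (1), this series converges to a polynomial of degree at most two in $x$. In both cases, for fixed $x$ and with $\mathcal F_t$ the history before $Y_t$,
$$\mathbb E[q_i(x,Y_t)+\tilde q_i(x,S_{t+1})\mid\mathcal F_t]=\tilde q_i(x,S_t)-2\langle x,B_ix\rangle .$$
We also have $|\tilde q_i(x,s)|\le C(1+L(x))$ and
$$|\tilde q_i(x_{t+1},s)-\tilde q_i(x_t,s)|\le C(\alpha_t+\beta_t)(1+L(x_t)).$$

Define
$$Z_t=1+L(x_t)+\alpha_t\tilde q_1(x_t,S_t)+\beta_t\tilde q_2(x_t,S_t).$$
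Then $Z_t/(1+L(x_t))\to1$ uniformly. For large $t$, the preceding bounds and (20) give
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+\varepsilon_t)Z_t-c\min\{\alpha_t,\beta_t\}L(x_t),$$
where $\varepsilon_t=C(\alpha_t^2+\beta_t^2+|\alpha_{t+1}-\alpha_t|+|\beta_{t+1}-\beta_t|)$. The last two terms are absent under i.i.d. sampling. In both cases $\sum_t\varepsilon_t<\infty$.

We use the theorem of Robbins and Siegmund (1971). If $Z_t$ and $\Xi_t$ are nonnegative and adapted, $\varepsilon_t\geq 0$ is summable, and $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+\varepsilon_t)Z_t-\Xi_t$, then almost surely $Z_t$ converges and $\sum_t\Xi_t<\infty$.

Hence $L(x_t)$ converges and $\sum_t\min\{\alpha_t,\beta_t\}L(x_t)<\infty$. Because $\beta_t/\alpha_t$ has a limit, $\sum_t\min\{\alpha_t,\beta_t\}=\infty$. Therefore $L(x_t)\to0$, and so $\mathcal E\to0$.

**Step 3: convergence to a point.** We now know that $y_t\to0$ and $z_t\to0$. Put $p=(I-\Pi)\bar\phi$ and $e_t=\delta_t-\omega_t$. For every state, $(I-\Pi)\phi(s)=p$. Thus $(I-\Pi)\theta_t$ has increments $\alpha_te_tp$. If $p=0$, it is constant.

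Suppose $p\ne0$. The convergent sequence $z_t-\kappa\bar\phi^\top y_t$ has increments $(\beta_t+\kappa|p|^2\alpha_t)e_t$. Under the additional hypotheses, the ratio
$$\frac{\alpha_t}{\beta_t+\kappa|p|^2\alpha_t}$$
is bounded and eventually monotone. By Abel's test, $\sum_t\alpha_te_t$ converges.

In both cases $\theta_t$ converges. Since $z_t\to0$, so does $\omega_t$. The limit has zero error and is therefore a fixed point. ∎
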